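\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the cost of relative inexact projections:\\ a polynomial gap between two criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inexact scaled gradient projection method of Ferreira, Lemes and Prudente accepts an approximate projection by one of two relative criteria, $\cP$ or $\cR$. We apply it to a known smooth convex function on a bounded intersection of two convex sets containing a given ball, and count the projections onto the two sets needed to reach accuracy $\epsilon$. Our lower bounds hold in high dimension for every deterministic inner procedure, warm-started or not, and every safeguarded step size rule. Under criterion $\cP$, with an Armijo or average-type line search, $\Omega(\epsilon^{-3/2})$ projections are needed. This is attained up to logarithms under an explicit condition on the parameters. Under criterion $\cR$ without scaling, $\Omega(\epsilon^{-7/4})$ projections are needed, and the exact order is $\epsilon^{-2}$ when the Lipschitz constant of the gradient is large relative to the step size safeguards. Thus the $O(1/\epsilon)$ iteration bound cannot be extended to the inner work, and the two criteria have polynomially different costs.
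\end{abstract}

\section{Introduction}

We are concerned with the total cost of the \emph{inexact scaled gradient projection method} on the problem
\begin{equation}\label{eq:P}
\min\{f(x):~x\in C\},\qquad C=C_1\cap C_2,
\end{equation}
where $f:\R^n\to\R$ is convex with $L$-Lipschitz gradient, and $C_1,C_2$ are closed convex sets whose intersection is bounded and has nonempty interior. The optimal value is denoted by $f^*$. We have in mind the common situation where projecting onto each $C_i$ is easy and projecting onto $C$ is not.

In this situation the projection onto $C$ is approximated by an inner procedure, and two relative criteria are used to accept the result. Criterion $\cP$, due to Birgin, Mart\'inez and Raydan \cite{BMR}, asks for a fixed fraction of the best decrease of the quadratic model. Criterion $\cR$ relaxes the variational inequality of the projection by a multiple of the squared step; see \cite{AFP}. Ferreira, Lemes and Prudente \cite{FLP} placed both in one scaled method with a general non-monotone line search. They showed that $\cR$ implies $\cP$, and that on bounded sets a converse holds with a forcing parameter that depends on the subproblem. Under $\cR$ they bounded the number of iterations and function evaluations by $O(1/\epsilon)$. These bounds leave out the inner work, and their paper ends by asking for new efficient inner procedures.

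The inner work of related methods has been estimated for particular solvers \cite{LW,VSBV}. Lower bounds are known for solving problems with proximal oracles \cite{WS}, linear constraints \cite{OX} or weak proximal oracles \cite{Garber}, and for certain schemes that project onto component sets \cite{Pang}. Bounds on the difficulty of the problem cannot settle the matter here, because \eqref{eq:P} itself can be solved with $O(1/\epsilon)$ projections onto $C_1$ and $C_2$; see \cite{KBB} and Remark~\ref{re:direct}. Anything larger is the price of the acceptance criterion. We are not aware of a published lower bound on this price that covers all inner procedures.

Our aim is to find that price. We let a deterministic implementation know $f$ completely, remember everything, and make all the choices that the method leaves open. Only projections onto $C_1$ and $C_2$ are counted, and the dimension is unrestricted. Let $N_\cP(\epsilon)$ and $N_\cR(\epsilon)$ be the best worst-case counts under the two criteria. Let $[\alpha_{\min},\alpha_{\max}]$ be the range of step sizes, $\zeta$ the forcing parameter and $\sigma$ the Armijo constant. For a class of line searches that contains the Armijo and average-type rules, we prove the following.
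\begin{enumerate}
\item $N_\cP(\epsilon)=\Omega(\epsilon^{-3/2})$, with or without scaling (Theorem~\ref{th:lowP}). If $\alpha_{\max}\ge2\alpha_{\min}$ and $\max\{\zeta,\sigma\}(1+2\alpha_{\min}L)<1$, then $N_\cP(\epsilon)=O(\epsilon^{-3/2}\log^6(1/\epsilon))$ (Theorem~\ref{th:upP}).
\item Without scaling, $N_\cR(\epsilon)=\Omega(\epsilon^{-7/4})$ for every $L>0$ (Theorem~\ref{th:low74}), and $N_\cR(\epsilon)=\Theta(\epsilon^{-2})$ for $L\ge60\alpha_{\max}/\alpha_{\min}^2$ (Theorems~\ref{th:upR} and~\ref{th:low2}).
\end{enumerate}
So the extra latitude of $\cP$ is worth a polynomial factor. In the last regime, no warm start under $\cR$ improves on solving each subproblem from scratch with an accelerated method.

The lower bounds use the resisting oracle of Nemirovski and Yudin \cite{NY} and a chain of constraints split between two oracles, as in \cite{WS}. To these we add a direct-sum lemma, which shows that $K$ chains cost $K$ times as much as one even when they are queried in superposition. The upper bound for $\cP$ bisects long proximal steps in the graph of the subdifferential, using Minty's parametrization \cite{Minty}.

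Section~\ref{sec:pre} collects the two criteria and some basic tools. Section~\ref{sec:method} states the method and the cost model. Upper bounds are proved in Section~\ref{sec:up} and lower bounds in Section~\ref{sec:low}. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries and basic results}\label{sec:pre}

We write $B(x,r)$ for the closed Euclidean ball, $P_X$ for the Euclidean projection onto $X$, and $I_X$ for the indicator function. For $\mu\ge1$, let ${\cal D}_\mu$ be the set of symmetric matrices with eigenvalues in $[1/\mu,\mu]$, and put $\|d\|_D^2=\ip{Dd}{d}$. A \emph{call} is one evaluation of $P_{C_1}$ or $P_{C_2}$. All instances satisfy the following normalization, where $x^0\in C$ is the starting point.
\begin{itemize}
\item[{\bf A1.}] The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, $\|\nabla f(x^0)\|\le2$, and a point $\hat x$ is given with $B(\hat x,1/4)\subset C\subset B(\hat x,4)$.
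\end{itemize}
In particular, $C$ has diameter at most $8$.

For a convex $F$, we write $g\in\partial_\Delta F(x)$ if $F(y)\ge F(x)+\ip{g}{y-x}-\Delta$ for all $y$. The next facts are standard; see \cite{HUL}.

\begin{lemma}\label{le:sub}
Let $g_a\in\partial_\Delta F(a)$, $g_b\in\partial_\Delta F(b)$ and $J=\ip{g_b-g_a}{b-a}$. Then $J\ge-2\Delta$. Moreover, for $\theta\in[0,1]$,
$$(1-\theta)g_a+\theta g_b\in\partial_{\Delta+\theta(1-\theta)J}F\big((1-\theta)a+\theta b\big).$$
\end{lemma}
\begin{proof}
For the first claim, add the two defining inequalities at $y=b$ and $y=a$. For the second, combine them with weights $1-\theta$ and $\theta$ and use the convexity of $F$.
\end{proof}

\subsection{Relative feasible inexact projections}

Given $x\in C$, $\alpha>0$ and $D\in{\cal D}_\mu$, the projection of $z=x-\alpha D^{-1}\nabla f(x)$ onto $C$ in the norm $\|\cdot\|_D$ minimizes over $C$ the model
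$$Q(w):=\ip{\nabla f(x)}{w-x}+\|w-x\|_D^2/(2\alpha).$$

\begin{definition}
Let $\zeta\in(0,1)$ and $\gamma=(1-\zeta)/2$. A point $w\in C$ satisfies \emph{criterion $\cP$} if $Q(w)\le\zeta\min_CQ$. It satisfies \emph{criterion $\cR$} if
$$\ip{D(z-w)}{y-w}\le\gamma\|w-x\|_D^2,\qquad\forall\,y\in C.$$
\end{definition}
These are the sets $\cP^D_{C,\zeta}(x,z)$ and $\cR^D_{C,\gamma}(x,z)$ of \cite{FLP}. Criterion $\cR$ implies criterion $\cP$ by \cite[Lemma~6]{FLP}, and either one gives $Q(w)\le0$.

\subsection{Computation of approximate minimizers}

We use the following result of Lee, Park and Ryu \cite{LPR} on FISTA followed by FISTA-G. Let $\Phi=\Phi_1+\Phi_2$ have a minimizer $q^*$, where $\Phi_1$ is convex with $L_1$-Lipschitz gradient and $\Phi_2$ is closed, proper and convex. Then $O(\ell)$ proximal gradient steps from $q^0$ produce $q$ with
\begin{equation}\label{eq:LPR}
\operatorname{dist}(0,\partial\Phi(q))\le cL_1\|q^0-q^*\|/\ell^2,
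\end{equation}
where $c$ is an absolute constant. Combined with the usual use of a Slater point, this gives our only subroutine.

\begin{lemma}\label{le:solve}
Let $\lambda,\Delta\in(0,1]$. Let $\psi$ be a known $\lambda$-strongly convex function with $\Lambda$-Lipschitz gradient and $\|\nabla\psi(\hat x)\|\le\Lambda$. Then $O(1/\sqrt{\lambda\Delta})$ calls, with a constant depending only on $\Lambda$, yield $w\in C$ such that $\ip{\nabla\psi(w)}{w-x}\le\Delta$ for all $x\in C$.
\end{lemma}
\begin{proof}
Let $\Phi(q_1,q_2)=\psi^*(-q_1-q_2)+I^*_{C_1}(q_1)+I^*_{C_2}(q_2)$. The first term has a $(2/\lambda)$-Lipschitz gradient, and by Moreau's identity a proximal gradient step costs two calls. Suppose that $\operatorname{dist}(0,\partial\Phi(q))\le e\le1/8$, and put $y=\nabla\psi^*(-q_1-q_2)$. Then $\nabla\psi(y)=-q_1-q_2$, and there are $y_i\in C_i$ with $\|y_i-y\|\le e$ such that $q_i$ is normal to $C_i$ at $y_i$.

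The point $w=(y+4e\hat x)/(1+4e)$ is a convex combination of $y_i$ and a point of $B(\hat x,1/4)$, for each $i$. Hence $w\in C$, $\|y-w\|=4e\|w-\hat x\|\le16e$ and $\|y-\hat x\|\le6$. Next,
$$\tfrac14\textstyle\sum_i\|q_i\|\le\sum_i\ip{q_i}{y_i-\hat x}\le42\Lambda+\tfrac18\sum_i\|q_i\|,$$
so that $\sum_i\|q_i\|\le336\Lambda$. Thus, for $x\in C$,
$$\ip{\nabla\psi(w)}{w-x}\le128\Lambda e+\textstyle\sum_i\ip{q_i}{y_i-w}=O(\Lambda e).$$
Since $C$ has interior points, $\Phi$ has a minimizer $q^*$, and the case $e=0$ gives $\|q^*\|\le336\Lambda$. Now apply \eqref{eq:LPR} with $q^0=0$.
\end{proof}

\begin{remark}\label{re:direct}
Taking $\psi=f+(\epsilon/32)\|\cdot-\hat x\|^2$ and $\Delta=\epsilon/2$ gives $w\in C$ with $f(w)-f^*\le\epsilon$ after $O(1/\epsilon)$ calls.
\end{remark}

\section{The method and its projection complexity}\label{sec:method}

The method of \cite[Algorithm~2]{FLP} has parameters $\sigma,\zeta\in(0,1)$, $\delta_{\min}\in[0,1)$, $0<\underline\omega<\bar\omega<1$, $0<\alpha_{\min}\le\alpha_{\max}$, $\mu\ge1$ and $\nu_0\ge0$.

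\medskip
\noindent{\bf Algorithm 1.} For $k=0,1,\ldots$:
\begin{description}
\item[Step 1.] Select $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and $D_k\in{\cal D}_\mu$. Find $w^k\in C$ satisfying the chosen criterion for $(x,\alpha,D)=(x^k,\alpha_k,D_k)$. Put $d^k=w^k-x^k$, and stop if $d^k=0$.
\item[Step 2.] Starting from $\tau=1$, replace $\tau$ by a number in $[\underline\omega\tau,\bar\omega\tau]$ until
$$f(x^k+\tau d^k)\le f(x^k)+\sigma\tau\ip{\nabla f(x^k)}{d^k}+\nu_k.$$
Put $\tau_k=\tau$ and $x^{k+1}=x^k+\tau_kd^k$.
\item[Step 3.] Select $\delta_{k+1}\in[\delta_{\min},1]$ and $0\le\nu_{k+1}\le(1-\delta_{k+1})[f(x^k)+\nu_k-f(x^{k+1})]$.
\end{description}

The forcing parameter may vary above a positive threshold in \cite{FLP}. Both criteria become stricter as $\zeta$ grows, so nothing is lost by fixing $\zeta$ at that threshold. The case $\mu=1$ is the unscaled method. From now on we also assume the following, which covers the Armijo rule and the average-type rule of \cite{ZH}.
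\begin{itemize}
\item[{\bf A2.}] $\nu_0=0$ and $\delta_{\min}>0$.
\end{itemize}
The number $\Theta_k:=f(x^k)+\nu_k-f(x^{k+1})$ is nonnegative. By Step~3, $f(x^k)+\nu_k$ decreases by at least $\delta_{\min}\Theta_k$ at iteration $k$. Hence
\begin{equation}\label{eq:tel}
\textstyle\sum_k\nu_k\le\sum_k\Theta_k\le(f(x^0)-f^*)/\delta_{\min}.
\end{equation}

\begin{definition}
An \emph{implementation} is a deterministic procedure that knows $f$, $x^0$, $\hat x$, $\epsilon$ and the parameters, and learns about $C_1,C_2$ only through calls. On every instance satisfying {\bf A1}, it must output a run of Algorithm~1 up to the first iterate with $f(x^k)-f^*\le\epsilon$. Its \emph{cost} is the number of calls made until then. We denote by $N_\cP(\epsilon)$ and $N_\cR(\epsilon)$ the least worst-case cost, over all dimensions, under the respective criteria.
\end{definition}

Clearly $N_\cP\le N_\cR$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $L$ and the parameters, and $\epsilon$ is always small enough in terms of these.

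\section{Upper complexity bounds}\label{sec:up}

\subsection{Criterion $\cR$}

Here it suffices to treat each subproblem separately.

\begin{theorem}\label{th:upR}
Under {\bf A1} and {\bf A2}, $N_\cR(\epsilon)=O(\epsilon^{-2})$. This is attained with $D_k=I$, for any rules in Steps 1--3 that select $\alpha_k$, $\tau_k$ and $\nu_k$.
\end{theorem}
\begin{proof}
Suppose that $f(x^k)-f^*>\epsilon$, and let $x^*$ be a solution. Apply Lemma~\ref{le:solve} to $\psi=\frac12\|\cdot-x^k+\alpha_k\nabla f(x^k)\|^2$, and call the output $w^k$. Testing with $x^*$ gives
$$\alpha_{\min}\epsilon\le\alpha_k\ip{\nabla f(x^k)}{x^k-x^*}\le\Delta+\big(8+\alpha_{\max}(2+8L)\big)\|d^k\|.$$
So $\|d^k\|\ge c\epsilon$ for a constant $c>0$ whenever $\Delta\le\alpha_{\min}\epsilon/2$. With $\Delta=\gamma c^2\epsilon^2$, criterion $\cR$ holds after $O(1/\epsilon)$ calls. For $D_k=I$, \cite[Theorem~21]{FLP} states that $\min_{k<N}f(x^k)-f^*$ is $O(1/N)$ times $\|x^0-x^*\|^2+f(x^0)-f^*+\sum_k\nu_k$. By \eqref{eq:tel}, there are $O(1/\epsilon)$ iterations.
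\end{proof}

\subsection{Criterion $\cP$}

In this subsection we need one more assumption.
\begin{itemize}
\item[{\bf A3.}] $\alpha_{\max}\ge2\alpha_{\min}$ and $\kappa:=\max\{\zeta,\sigma\}(1+2\alpha_{\min}L)<1$.
\end{itemize}
Put $\alpha=\alpha_{\min}$ and $F=\alpha f+I_C$. For $x\in C$ and $r\in[1,2]$, define
$$G_r(x,w)=F(x)-F(w)-\|w-x\|^2/(2r),\qquad M_r(x)=\max_wG_r(x,w).$$
A step from $x$ to $w$ is \emph{admissible} if $G_r(x,w)\ge\kappa M_r(x)$ for some $r\in[1,2]$.

\begin{lemma}\label{le:adm}
An admissible step from a non-optimal point $x^k$ to $w$ is an iteration of Algorithm~1 under criterion $\cP$, with $\alpha_k=r\alpha$, $D_k=I$, $\nu_k=0$ and $w^k=x^{k+1}=w$.
\end{lemma}
\begin{proof}
Let $x=x^k$, let $\bar w$ minimize $Q$ on $C$, and put $M=-\alpha Q(\bar w)$. The descent lemma at $x+(\bar w-x)/(1+r\alpha L)$ gives $M_r(x)\ge M/(1+r\alpha L)$. Thus $G_r(x,w)\ge\max\{\zeta,\sigma\}M$. By convexity, $\alpha Q(w)\le-G_r(x,w)\le-\zeta M$, which is criterion $\cP$. Since $-M\le\alpha Q(w)$, we also have
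$$F(w)-F(x)\le-\sigma\big(M+\|w-x\|^2/(2r)\big)\le\sigma\alpha\ip{\nabla f(x)}{w-x}.$$
Hence Step~2 accepts $\tau=1$.
\end{proof}

We now fix the constants
$$\varrho_0=\frac{\alpha\epsilon}{16},\quad\ell=\Big\lceil\log_2\frac9{\varrho_0}\Big\rceil,\quad\beta=\frac{1-\kappa}9,\quad\theta=\frac{\beta^2}{27\ell^2},\quad\Delta=\theta^2\varrho_0^2,$$
and call $(x,g)$ a \emph{pair} if $x\in C$ and $g\in\partial_\Delta F(x)$. Let $y\in C$, $\|g\|=O(1)$ and $\lambda\in(0,1]$. Lemma~\ref{le:solve}, applied to $\alpha f-\ip g\cdot+\frac\lambda2\|\cdot-y\|^2$, returns a point $c$ such that
\begin{equation}\label{eq:res}
\big(c,\ g-\lambda(c-y)\big)\ \text{ is a pair, at a cost of }\ O(1/\sqrt{\lambda\Delta})\ \text{ calls.}
\end{equation}
The next lemma replaces one long proximal step by admissible steps, at little more than the cost of the long step.

\begin{lemma}\label{le:bis}
Let $(x,g)$ and $(x',g')$ be pairs, with $\varrho:=\|g\|\in[\varrho_0,2\alpha]$. Suppose that $x'=x-Tg'$, where $1\le T\le2^\ell$, and that $(1-3\theta)\varrho\le\|g'\|\le\varrho$. Then $O(\ell\sqrt{T/\Delta})$ calls suffice to join $x$ to $x'$ by admissible steps.
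\end{lemma}
\begin{proof}
Put $\eta=\beta\varrho/(3\ell)$, so that $\eta^2=3\theta\varrho^2$ and $\Delta\le\eta^2/8$. A \emph{segment} consists of two pairs $(a,g_a)$, $(b,g_b)$ and a duration $r$. Its velocity is $v=(b-a)/r$, and we put $J=\ip{g_b-g_a}{b-a}$. The initial segment consists of the two given pairs, with duration $T$. Its velocity is $-g'$, and
$$-2\Delta\le J=T\ip{g-g'}{g'}\le\eta^2T.$$
It follows that $\|g-g'\|^2=\varrho^2-\|g'\|^2-2J/T\le4\eta^2$.

Whenever a segment has $J>3\eta^2$, we split it. Let $\bar x=(a+b)/2$, $\bar g=(g_a+g_b)/2$ and $\lambda=\eta^2/J$. Use \eqref{eq:res} to find a pair $(\bar x+u,\bar g-\lambda u)$, and insert it between the two ends. This produces two segments of duration $r/2$. Their velocities are $v\pm2u/r$, and their values $J_1,J_2$ satisfy
\begin{equation}\label{eq:J}
J_1+J_2=J/2-2\lambda\|u\|^2,\qquad J_1,J_2\ge-2\Delta.
\end{equation}
Thus $J_i\le J/2+2\Delta$, and by induction every segment has $J\le\eta^2r+4\Delta$. A segment that is split therefore has $r>2$ and $J\le\frac65\eta^2r$. In particular there are at most $\ell$ levels of splitting. Moreover, \eqref{eq:J} gives $\lambda\|u\|^2\le J$, so $\lambda\|u\|\le\eta$ and $2\|u\|/r\le2J/(\eta r)\le3\eta$. Consequently all subgradients, and the negatives of all velocities, lie within $3\ell\eta=\beta\varrho$ of $g'$.

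A split costs $O(\sqrt J/(\eta\sqrt\Delta))$ calls. If both halves are split again, then $\sqrt{J_1}+\sqrt{J_2}\le\sqrt J$ by \eqref{eq:J}. If only one is, its value is at most $J$. So on each level the sum of $\sqrt J$ over the split segments is at most $\eta\sqrt T$. This proves the bound on the cost.

Each final segment has $J\le3\eta^2$, and its duration is an integer multiple of $r_0=T2^{-\lfloor\log_2T\rfloor}\in[1,2)$. We traverse it by steps from $y$ to $w=y+r_0v$. By Lemma~\ref{le:sub}, there are $g_y\in\partial_{\eta^2}F(y)$ and $g_w\in\partial_{\eta^2}F(w)$ within $\beta\varrho$ of $g'$. Then $\|g_w\|\ge(1-2\beta)\varrho$, $\|g_w+v\|\le2\beta\varrho$ and $\|g_y\|\le(1+\beta)\varrho$. Hence
\begin{align*}
G_{r_0}(y,w)&\ge\tfrac{r_0}2\big(\|g_w\|^2-\|g_w+v\|^2\big)-\eta^2\ge\tfrac{r_0}2(1-5\beta)\varrho^2,\\
M_{r_0}(y)&\le\tfrac{r_0}2\|g_y\|^2+\eta^2\le\tfrac{r_0}2(1+4\beta)\varrho^2.
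\end{align*}
Since $(1-5\beta)/(1+4\beta)\ge1-9\beta=\kappa$, the step is admissible.
\end{proof}

\begin{theorem}\label{th:upP}
Under {\bf A1}--{\bf A3}, $N_\cP(\epsilon)=O(\epsilon^{-3/2}\log^6(1/\epsilon))$. This is attained with $D_k=I$ and the Armijo rule.
\end{theorem}
\begin{proof}
We proceed in phases, starting from the pair $(x^0,\alpha\nabla f(x^0))$. Let $(x,g)$ be the current pair and $\varrho=\|g\|$, and suppose that $f(x)-f^*>\epsilon$. Since $F(x)-\min F\le8\varrho+\Delta$, we have $\varrho>\varrho_0$. For $T_i=(1+\theta)^i$, $i=0,1,\ldots$, use \eqref{eq:res} to compute pairs $(y_i,g_i)$ with $y_i=x-T_ig_i$. Stop at the first $i$ with $\|g_i\|\le(1-\theta)\varrho$. The phase moves to $(y_i,g_i)$, in one of two ways.

Suppose that $i=0$. The inclusion $x-y_0\in\partial_\Delta F(y_0)$ gives $G_1(x,y_0)\ge M_1(x)-\Delta$. Moving from $x$ towards a solution shows that
$$M_1(x)\ge\max_{\tau\in[0,1]}(\tau\alpha\epsilon-32\tau^2)=2\varrho_0^2\ge\Delta/(1-\kappa).$$
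So the single step from $x$ to $y_0$ is admissible.

Suppose that $i\ge1$. From $(1-\theta)\varrho<\|g_{i-1}\|\le8/T_{i-1}$ we get $T_i\le9/\varrho\le2^\ell$. Put $e=g_{i-1}-g_i$. Lemma~\ref{le:sub} gives $T_{i-1}\ip{e}{\theta g_i-e}\ge-2\Delta$, so $\|e\|^2\le\theta\varrho\|e\|+2\theta^2\varrho^2$. Hence $\|e\|\le2\theta\varrho$ and $\|g_i\|\ge(1-3\theta)\varrho$, and Lemma~\ref{le:bis} applies.

By Lemma~\ref{le:adm}, the steps form a run of Algorithm~1. A phase costs $O((\theta^{-1}+\ell)/\sqrt{\varrho\Delta})$ calls and multiplies $\varrho$ by at most $1-\theta$. The sum of $\varrho^{-1/2}$ over the phases is thus $O(\theta^{-1}\varrho_0^{-1/2})$, and the total cost is $O(\theta^{-3}\varrho_0^{-3/2})$.
\end{proof}

\section{Lower complexity bounds}\label{sec:low}

\subsection{A pair of hard sets}

Fix integers $K\ge1$ and $m\ge40$. Let $M=Km$ and $E=(\R^K)^M$, and let $e_1,\ldots,e_K$ be the canonical basis of $\R^K$. Define $U:E\to E$ and $V:\R^K\to E$ by
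$$U(y_1,\ldots,y_M)=(0,y_1,\ldots,y_{M-1}),\qquad Vp=(p,0,\ldots,0).$$
Note that $UU^T=I-VV^T$. Put
$$\xi=1-\frac1m,\qquad\lambda^2=\frac{1-\xi^2}{1-\xi^{2M}}\le\frac3m,\qquad\Gamma=\lambda(I-\xi U)^{-1}V.$$
Then $\Gamma p=\lambda(p,\xi p,\ldots,\xi^{M-1}p)$, so $\Gamma$ is an isometry.

Let $n_0=2KM$. The hidden part of an instance is a linear isometry $\Psi:E\to\R^{n_0}$. Points are written $x=(t,s,p,a,b)\in\R\times\R\times\R^K\times\R^{n_0}\times\R^{n_0}$. With $Ax:=a-\Psi(\lambda Vp+\xi U\Psi^Tb)$, define
$$C_1=\{x:~\|a-b\|\le t,\ \|x\|\le3\},\qquad C_2=\{x:~\|Ax\|\le t\}.$$
Since $\|A\|\le\sqrt3$, the inclusions in {\bf A1} hold for $\hat x=(1,0,0,0,0)$. We always take $x^0=0$.

Both cone constraints are invariant under translation by the subspace
$$W=\{(0,s,p,\Psi\Gamma p,\Psi\Gamma p):~s\in\R,\ p\in\R^K\}.$$
We have $(I-\xi\Psi U\Psi^T)(b-\Psi\Gamma p)=(b-a)+Ax$. Therefore, for every $x\in C$,
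\begin{equation}\label{eq:poin}
\|b-\Psi\Gamma p\|\le2mt,\qquad\|x-(0,s,p,\Psi\Gamma p,\Psi\Gamma p)\|\le3mt.
\end{equation}
The next two lemmas show that the $K$ vectors $\Psi\Gamma e_j$ are expensive to approximate.

\begin{lemma}\label{le:trace}
If $S\subset E$ is a subspace with $U^TS\subset S$, then $\sum_j\|P_S\Gamma e_j\|^2\le\lambda^2\dim S$.
\end{lemma}
\begin{proof}
Put $X=\xi U$. Since $VV^T\preceq I-XX^T$,
$$\lambda^{-2}\Gamma\Gamma^T\preceq(I-X)^{-1}(I-XX^T)(I-X^T)^{-1}=(I-X)^{-1}+(I-X^T)^{-1}-I.$$
The restriction of $X^T$ to $S$ is nilpotent, so $P_S(I-X^T)^{-1}P_S$ has trace $\dim S$. The same holds for its transpose. Multiply the inequality by $P_S$ on both sides and take traces.
\end{proof}

\begin{lemma}\label{le:sum}
Suppose that, for every $\Psi$, a deterministic procedure makes at most $T$ calls and outputs $b_1,\ldots,b_K\in\R^{n_0}$ such that $\|b_j-\Psi\Gamma e_j\|\le1/2$ for at least $K/2$ indices $j$. Then $T\ge Km/10$.
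\end{lemma}
\begin{proof}
Assume that $T<M/10$. The set $C_1$ does not depend on $\Psi$, so only calls to $P_{C_2}$ matter. We maintain a subspace $S\subset E$ that is $U^T$-invariant and contains the range of $V$, an isometry $\Psi$ defined on $S$, and a subspace $Z\subset\R^{n_0}$ orthogonal to $\Psi S$. An isometry on $E$ is \emph{consistent} if it extends $\Psi|_S$ and its range is orthogonal to $Z$. Initially $S$ is the range of $V$ and $Z=\{0\}$. We shall always have $\dim Z\le2T+K\le KM$, so consistent isometries exist.

Consider a query $x=(t,s,p,a,b)$. Add to $Z$ the components of $a$ and $b$ orthogonal to $\Psi S$. Now $\bar b=\Psi^Tb\in S$ is the same for all consistent isometries. Replace $S$ by $S+\R U\bar b$, and extend $\Psi$ to it orthogonally to $Z$. After $i$ queries only the first $i+1<M$ blocks are used in $S$. Hence $U^TU\bar b=\bar b$, and $S$ remains $U^T$-invariant.

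We claim that all consistent isometries now give the same $P_{C_2}(x)$. Let $Y=\Psi S+Z$. Then $Ax\in Y$, and
$$A^Ty=(0,0,-\lambda V^T\Psi^Ty,\,y,\,-\xi\Psi U^T\Psi^Ty),\qquad AA^T=I+\Psi\big(\xi^2I+(\lambda^2-\xi^2)VV^T\big)\Psi^T.$$
So $AA^TY\subset Y$, and the subspace $X=\operatorname{span}\{\hat x,x\}+A^TY$ is invariant under $A^TA$. By the same formulas, $X$ and the restriction of $A$ to $X$ do not depend on the consistent isometry. The map $P_X$ preserves $t$ and does not increase $\|A\cdot\|$, so it sends $C_2$ into itself. Thus $P_{C_2}(x)=P_{C_2\cap X}(x)$, which proves the claim. We return this point as the answer.

When the procedure stops, add to $Z$ the components of the $b_j$ orthogonal to $\Psi S$, and fix a consistent $\Psi$. All the answers were correct for this $\Psi$, and $\Psi^Tb_j\in S$. For at least $K/2$ indices we get $\operatorname{dist}(\Gamma e_j,S)\le1/2$, that is, $\|P_S\Gamma e_j\|^2\ge3/4$. Lemma~\ref{le:trace} gives $3K/8\le3(K+T)/m$. Hence $T\ge Km/8-K\ge Km/10$, a contradiction.
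\end{proof}

All our objectives have the form $f(x)=t+\phi(s,p)$ and do not depend on $\Psi$. The first two use a winding valley. Fix a $C^2$ function $\chi:\R\to[0,1]$ that vanishes outside $(-1,0)$ and equals $1$ on $[-3/4,-1/4]$. Let $c_0\ge1$ bound $|\chi'|$ and $|\chi''|$. For $h,\rho>0$, define
\begin{equation}\label{eq:val}
\phi(s,p)=2\epsilon(s-2)^2+H(p-\pi(s)),\qquad\pi(s)=\rho\sum_{j=1}^K\chi(Ks-j)e_j,
\end{equation}
where $H$ is the Huber function with $H(0)=0$ and $\nabla H(y)=hy/\max\{\|y\|,\rho/10\}$. The curve $\pi$ equals $\rho e_j$ on an interval $I_j\subset[0,1]$ of length $1/(2K)$. We will always have
\begin{equation}\label{eq:cond}
c_0h\rho K^2\le4\epsilon,\qquad c_0\rho K\le1.
\end{equation}
Then $\phi$ is convex, being the supremum over $\|g\|\le h$ of the convex functions $2\epsilon(s-2)^2+\ip g{p-\pi(s)}-H^*(g)$. Its gradient is Lipschitz with constant $8\epsilon+20h/\rho$. Moreover $f(x^0)=8\epsilon$ and $f^*=0$, the latter attained at $(0,2,0,0,0)$. Every $x\in C$ with $f(x)\le\epsilon$ has $s>1$.

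\subsection{Criterion $\cP$}

\begin{theorem}\label{th:lowP}
Under {\bf A1} and {\bf A2}, for every $L>0$ and $\mu\ge1$, $N_\cP(\epsilon)=\Omega(\epsilon^{-3/2})$.
\end{theorem}
\begin{proof}
Put $c_1=\min\{1,\alpha_{\min}/(12\mu)\}$ and $c_2=\sqrt{3\zeta c_1/(4\alpha_{\max}\mu)}$. Use \eqref{eq:val} with
$$h=\frac{64\epsilon}{\sigma\delta_{\min}c_2},\quad\rho=\frac{40h}{\min\{L,1\}},\quad K=\Big\lfloor\sqrt{\frac{4\epsilon}{c_0h\rho}}\Big\rfloor,\quad m=\Big\lfloor\frac1h\Big\rfloor.$$
Then \eqref{eq:cond} and {\bf A1} hold, and $Km=\Theta(\epsilon^{-3/2})$. Run an implementation until the first iterate with $s>1$. For $x\in C$ let $R(x)=mt+\|p-\pi(s)\|$. Call $x$ \emph{good} if $R(x)\le\rho/10$, and \emph{bad} otherwise.

Let $x^k=x$ be bad, and put $y=(0,s,\pi(s),\Psi\Gamma\pi(s),\Psi\Gamma\pi(s))\in C$. By \eqref{eq:poin}, $\|x-y\|\le3R(x)$. Using $mh\le1$ and $\ip{\nabla H(u)}u\ge h(\|u\|-\rho/40)$, we find
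$$\ip{\nabla f(x)}{x-y}\ge h\big(R(x)-\rho/40\big)\ge\tfrac34hR(x).$$
Since $c_1h\le R(x)$, we may evaluate $Q$ at $x+c_1h(y-x)/R(x)\in C$. This gives $\min_CQ\le-\frac38c_1h^2$. Criterion $\cP$ then yields
$$-\ip{\nabla f(x^k)}{d^k}\ge\tfrac38\zeta c_1h^2+\frac{\|d^k\|^2}{2\alpha_{\max}\mu}\ge c_2h\|d^k\|.$$
By Step~2, $\Theta_k\ge\sigma c_2h\|x^{k+1}-x^k\|$. So \eqref{eq:tel} shows that the steps from bad iterates have total length at most $8\epsilon/(\sigma\delta_{\min}c_2h)=1/8$.

Let $x^k$ be good. Then $t^k=O(\epsilon^2)$, and $\|\nabla\phi\|=O(\epsilon)$ on $C$. Since $t\ge0$ on $C$, the inequality $Q(w^k)\le0$ gives $\|d^k\|^2/(2\alpha_{\max}\mu)\le t^k+O(\epsilon)\|d^k\|$. Hence $\|d^k\|=O(\epsilon)<1/(8K)$.

The $s$-coordinates of the steps cover $[0,1]$. If no good iterate has $s\in I_j$, then the middle half of $I_j$, of length $1/(4K)$, is covered by steps from bad iterates. This can happen for at most $K/2$ indices. For every other $j$, take the first good iterate with $s\in I_j$ and output $b_j=b/\rho$. This selection does not require knowing $\Psi$. By \eqref{eq:poin}, $\|b_j-\Psi\Gamma e_j\|\le2R(x)/\rho\le1/5$. Lemma~\ref{le:sum} completes the proof.
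\end{proof}

\subsection{Criterion $\cR$}

Let $\mu=1$ and $m\le\epsilon^{-5/4}$. We first show that criterion $\cR$ forces almost exact gradient steps inside $W$. Write $P_Wx=(0,s,\bar p,\Psi\Gamma\bar p,\Psi\Gamma\bar p)$ and $x^\perp=x-P_Wx$. Thus $\bar p=\bar p(x)=\frac13(p+\Gamma^T\Psi^T(a+b))$, and
\begin{equation}\label{eq:perp}
\|p-\bar p\|\le\|x^\perp\|,\qquad\|b-\Psi\Gamma\bar p\|\le\|x^\perp\|.
\end{equation}
Put $c_3=121\alpha_{\max}^2$ and $B=3c_3m\epsilon^2/\alpha_{\min}$. Say that $x\in C$ is \emph{near} $W$ if $\|x^\perp\|\le B$ and $\alpha_{\min}t\le B^2+c_3\epsilon^2$. These points form a convex set containing $x^0$.

\begin{lemma}\label{le:step}
Suppose that $x^k$ is near $W$ and $\|x^k\|\le3/2$, and that $\|\nabla\phi\|\le10\epsilon$ and $\|\nabla_p\phi\|\le1/(6m)$ at $x^k$. If $w^k$ satisfies criterion $\cR$, then $w^k$ and $x^{k+1}$ are near $W$, and
\begin{equation}\label{eq:dyn}
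|d^k_s+\alpha_k\partial_s\phi|+\big\|\bar p(d^k)+\tfrac{\alpha_k}3\nabla_p\phi\big\|=O(B^2+\epsilon^2),
\end{equation}
with a constant depending only on $\alpha_{\min}$ and $\alpha_{\max}$.
\end{lemma}
\begin{proof}
Drop the index $k$, and let $t_w$ be the first coordinate of $w$. From $Q(w)\le0$ we get $\|d\|^2\le2\alpha(t+10\epsilon\|d\|)$. Hence $\|d\|^2=O(B^2+\epsilon^2)=O(\epsilon^{3/2})$, and $\|w\|\le2$. Criterion $\cR$ implies
\begin{equation}\label{eq:R}
\ip{d+\alpha\nabla f(x)}{w-y}\le\tfrac12\|d\|^2,\qquad\forall\,y\in C.
\end{equation}
For every unit vector $e\in W$ we have $w-e\in C$. Thus $\|P_W(d+\alpha\nabla f(x))\|\le\frac12\|d\|^2$. This gives \eqref{eq:dyn}, and also $\|P_Wd\|^2\le c_3\epsilon^2$.

Next take $y=P_Ww\in C$ in \eqref{eq:R}. By \eqref{eq:poin}, $\|w^\perp\|\le3mt_w$, and so $\ip{\nabla f(x)}{w^\perp}\ge t_w/2$. Moreover, $2\ip d{w^\perp}=\|w^\perp\|^2-\|x^\perp\|^2+\|d^\perp\|^2$. It follows that
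$$\|w^\perp\|^2+\alpha_{\min}t_w\le\|x^\perp\|^2+\|P_Wd\|^2\le B^2+c_3\epsilon^2.$$
This bounds $t_w$. If $\|w^\perp\|>B$, then $\alpha_{\min}t_w>\alpha_{\min}B/(3m)=c_3\epsilon^2$, contradicting the last display. So $w$ is near $W$, and so is $x^{k+1}$ by convexity.
\end{proof}

Under this criterion, a much shallower valley is enough to steer the iterates, and this allows longer chains.

\begin{theorem}\label{th:low74}
Under {\bf A1}, for $\mu=1$ and every $L>0$, $N_\cR(\epsilon)=\Omega(\epsilon^{-7/4})$.
\end{theorem}
\begin{proof}
Use \eqref{eq:val} with
$$h=\epsilon^{5/4},\quad\rho=\epsilon^{3/4}/(200c_0),\quad K=\lfloor\epsilon^{-1/2}\rfloor,\quad m=\lfloor c\epsilon^{-5/4}\rfloor,$$
where the constant $c\le1/6$ is so small that $B\le\rho/40$. Then \eqref{eq:cond} and {\bf A1} hold, and $\|\pi'\|\le h/(200\epsilon)$. Also $B^2+\epsilon^2=o(h)$ and $h=o(\rho)$.

Put $y^k=\bar p(x^k)-\pi(s^k)$. We show by induction that, up to the first iterate with $s>1$, the point $x^k$ is near $W$, $s^k\ge0$ and $\|y^k\|\le\rho/5$. Suppose that this holds for $k$ and that $s^k\le1$. Then $\partial_s\phi\in[-9\epsilon,-3\epsilon]$ and Lemma~\ref{le:step} applies. It gives $0\le s^{k+1}-s^k\le10\tau_k\alpha_k\epsilon$, so $\|\pi(s^{k+1})-\pi(s^k)\|\le\tau_k\alpha_kh/20$. It also gives
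$$y^{k+1}=y^k-\tfrac{\tau_k\alpha_k}3(g+e),\qquad g=\nabla H(p^k-\pi(s^k)),\quad\|e\|\le h/5.$$
If $\|y^k\|\le\rho/6$, then $\|y^{k+1}\|\le\rho/5$ because $h=o(\rho)$. Otherwise we use \eqref{eq:perp}, by which $p^k-\pi(s^k)$ is within $\rho/40$ of $y^k$. Its norm then exceeds $\rho/10$, and
$$\ip{g+e}{y^k}\ge h\big(\|y^k\|-\rho/20\big)-h\|y^k\|/5\ge h\rho/12.$$
Since $\|g+e\|\le2h=o(\rho)$, we get $\|y^{k+1}\|\le\|y^k\|$. This completes the induction.

The increments of $s$ are $O(\epsilon)<1/(2K)$, so each $I_j$ contains some $s^k$. At that iterate, $\|b^k-\rho\Psi\Gamma e_j\|\le B+\rho/5\le\rho/2$. Apply Lemma~\ref{le:sum} with $b_j=b^k/\rho$.
\end{proof}

When $L$ is large, the objective can start a new chain at every iteration, whatever the step sizes.

\begin{theorem}\label{th:low2}
Under {\bf A1}, for $\mu=1$ and $L\ge L_0:=60\alpha_{\max}/\alpha_{\min}^2$, $N_\cR(\epsilon)=\Omega(\epsilon^{-2})$.
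\end{theorem}
\begin{proof}
Let $\varkappa=4\alpha_{\max}/\alpha_{\min}\ge4$. We choose three constants $c,c',c''>0$, in this order. First put $\iota=c\epsilon$, $h=(1+\varkappa)\iota$ and $u=\alpha_{\min}\iota/3$, with $c$ so small that
\begin{equation}\label{eq:h}
h\le\epsilon,\qquad L_0\alpha_{\max}^2h^2\le4(1-\sigma)\alpha_{\min}\epsilon^2.
\end{equation}
Next put $m=\lfloor c'/\epsilon\rfloor$, with $c'\le1/6$ so small that $B\le u/8$. The right side of \eqref{eq:dyn} is now $O(\epsilon^2)$. Finally put $K=\lfloor c''/\epsilon\rfloor$, with $c''$ so small that this error is at most $u/(8K)$ and $9\alpha_{\max}\epsilon K\le1$.

Let $\varphi$ be the convex $C^1$ function that vanishes on $(-\infty,\varkappa u/3]$, has derivative $\iota$ on $[2\varkappa u/3,\infty)$, and is quadratic in between. With the constant $p_0:=\varkappa u$, define
$$\phi(s,p)=2\epsilon(s-2)^2+\sum_{j=0}^{K-1}\varphi(p_j-\varkappa p_{j+1}).$$
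The gradient of the sum is Lipschitz with constant $9(1+\varkappa)^2/(\varkappa\alpha_{\min})\le L_0$, so {\bf A1} holds. Since $f^*\le\varphi(p_0)=O(\epsilon^2)$, every $x\in C$ with $s\le1$ has $f(x)-f^*>\epsilon$.

Given a run, set $e_0=0$ and define
$$\hat p^0=0,\qquad\hat p^{k+1}=\hat p^k+\tfrac{\alpha_k\iota}3(\varkappa e_{k+1}-e_k),$$
with the convention $\hat p^k_0=p_0$. Note that $u\le\alpha_k\iota/3\le\varkappa u/4$. Hence $\hat p^k_j\in[\frac34\varkappa u,\frac14\varkappa^2u]$ for $j\le k$, $\hat p^k_k\ge\varkappa u$, and $\hat p^k_j=0$ for $j>k$. So $\hat p^k_j-\varkappa\hat p^k_{j+1}$ is at least $\varkappa u$ for $j=k$, and is nonpositive for every other $j$.

We show by induction that, for $k\le K$, the point $x^k$ is near $W$ and
$$0\le s^k\le9\alpha_{\max}\epsilon k,\qquad\|\bar p(x^k)-\hat p^k\|\le ku/(8K).$$
Suppose that this holds for some $k<K$. By \eqref{eq:perp}, $\|p^k-\hat p^k\|\le u/4$. Each argument of $\varphi$ is thus within $(1+\varkappa)u/4\le\varkappa u/3$ of its value at $\hat p^k$. It follows that $\nabla_p\phi=\iota(e_k-\varkappa e_{k+1})$ at $x^k$. This vector has norm at most $h$, and $\|\hat p^k\|=O(\sqrt\epsilon)$, so Lemma~\ref{le:step} applies. It gives
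\begin{equation}\label{eq:wave}
3\alpha_k\epsilon\le d^k_s\le9\alpha_k\epsilon,\qquad\|\bar p(d^k)-(\hat p^{k+1}-\hat p^k)\|\le u/(8K).
\end{equation}
In particular, $\|d^k_p\|\le\alpha_{\max}h/3+u/8+2B\le\alpha_{\max}h$. Using \eqref{eq:h} and $Q(w^k)\le0$, we obtain
\begin{align*}
f(w^k)-f(x^k)-\ip{\nabla f(x^k)}{d^k}&\le2\epsilon(d^k_s)^2+\tfrac12L_0\alpha_{\max}^2h^2\\
&\le(1-\sigma)\frac{(d^k_s)^2}{2\alpha_k}\le-(1-\sigma)\ip{\nabla f(x^k)}{d^k}.
\end{align*}
So Step~2 accepts $\tau=1$, and \eqref{eq:wave} completes the induction.

None of $x^0,\ldots,x^K$ has accuracy $\epsilon$, so the implementation must output all of them. For $0\le k<K$, put $b_{k+1}=3(b^{k+1}-b^k)/(\varkappa\alpha_k\iota)$. By \eqref{eq:perp} and \eqref{eq:wave},
$$\|b_{k+1}-\Psi\Gamma e_{k+1}\|\le\frac1\varkappa+\frac{2B+u/8}{4u}<\frac12.$$
Lemma~\ref{le:sum} shows that the cost is at least $Km/10=\Omega(\epsilon^{-2})$.
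\end{proof}

Combining the five theorems gives the separation.

\begin{corollary}\label{co:gap}
Assume {\bf A1}--{\bf A3} and $\mu=1$. Then $N_\cP(\epsilon)=\epsilon^{-3/2+o(1)}$, whereas $N_\cR(\epsilon)=\Omega(\epsilon^{-7/4})$. If also $L\ge60\alpha_{\max}/\alpha_{\min}^2$, then $N_\cR(\epsilon)=\Theta(\epsilon^{-2})$.
\end{corollary}

\begin{remark}
The experiments in \cite{FLP} use $\alpha_{\min}=10^{-10}$, $\alpha_{\max}=10^{10}$, $\sigma=10^{-4}$ and, for criterion $\cP$, $\zeta=0.8$. These values satisfy {\bf A3} for all $L\le10^9$. More generally, if $\alpha_{\max}\ge2\alpha_{\min}$, then {\bf A3} holds for any $\zeta<1$ once $L$ is small enough, while Theorem~\ref{th:low74} holds for every $\gamma<1/2$. So the pointwise converse inclusion in \cite[Proposition~8]{FLP} has no counterpart for the cost. Theorems~\ref{th:low74} and~\ref{th:low2} do not use {\bf A2}, and therefore also cover the max-type line search.
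\end{remark}

\section{Conclusions}\label{sec:con}

We have bounded the number of projections onto the component sets that any deterministic implementation of the inexact scaled gradient projection method must spend in high dimension. Under either criterion it exceeds the $O(1/\epsilon)$ cost of solving the problem directly. Under the assumptions of Corollary~\ref{co:gap}, the criterion $\cR$ used for the complexity theory of \cite{FLP} is polynomially more expensive than the criterion $\cP$ of \cite{BMR}.

Several questions remain. For $\mu=1$ and $L<L_0$, we have only placed the exponent of $N_\cR$ between $7/4$ and $2$, and for $\mu>1$ only between $3/2$ and $2$. We have not determined $N_\cP$ when {\bf A3} fails, nor treated randomized procedures. Finally, the implementation in Theorem~\ref{th:upP} looks ahead by using $f$ away from the iterates. It would be useful to know whether a procedure that sees only the successive subproblems can attain the exponent $3/2$.

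\begin{thebibliography}{99}
\bibitem{AFP} A.~A. Aguiar, O.~P. Ferreira and L.~F. Prudente. Inexact gradient projection method with relative error tolerance. arXiv:2101.11146, 2021.
\bibitem{BMR} E.~G. Birgin, J.~M. Mart\'inez and M.~Raydan. Inexact spectral projected gradient methods on convex sets. \emph{IMA J. Numer. Anal.}, 23:539--559, 2003.
\bibitem{FLP} O.~P. Ferreira, M.~V. Lemes and L.~F. Prudente. On the inexact scaled gradient projection method. arXiv:2106.04786v1, 2021.
\bibitem{Garber} D.~Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.
\bibitem{HUL} J.-B. Hiriart-Urruty and C.~Lemar\'echal. \emph{Convex Analysis and Minimization Algorithms II}. Springer, 1993.
\bibitem{KBB} A.~Kundu, F.~Bach and C.~Bhattacharyya. Convex optimization over intersection of simple sets: improved convergence rate guarantees via an exact penalty approach. \emph{AISTATS}, 2018.
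\bibitem{LW} C.-P. Lee and S.~J. Wright. Inexact successive quadratic approximation for regularized optimization. \emph{Comput. Optim. Appl.}, 72:641--674, 2019.
\bibitem{LPR} J.~Lee, C.~Park and E.~K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. \emph{NeurIPS}, 2021.
\bibitem{Minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 185:1--35, 2021.
\bibitem{Pang} C.~H.~J. Pang. First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247, 2015.
\bibitem{VSBV} S.~Villa, S.~Salzo, L.~Baldassarre and A.~Verri. Accelerated and inexact forward-backward algorithms. \emph{SIAM J. Optim.}, 23:1607--1633, 2013.
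\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{ZH} H.~Zhang and W.~W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. \emph{SIAM J. Optim.}, 14:1043--1056, 2004.
\end{thebibliography}

\end{document}
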